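# Knot Placement and the Rate of the Spline Estimator for Curves Cut from a Stationary Gaussian Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the penalized B-spline estimator of Prchal and Sarda when the predictor and the response are adjacent segments of a stationary Gaussian process. The spectral density is positive and smooth and behaves, together with its derivatives, like $|\lambda|^{-2d}$, $d>1/2$. The $n$ pairs of curves may be independent or cut from one trajectory. With at most $n$ equidistant knots in each direction, the best attainable excess prediction error is of order $n^{-1/2}$. This holds for every $d$, every spline degree $q$ and every penalty order $1\le m\le q$, even if an oracle selects the numbers of knots and the penalty parameter. If the predictor's knots are graded towards the ends of the interval with an exponent $1\le\gamma<2(q+1+d)$, the exact order is $n^{-\gamma/(\gamma+1)}$. Cubic splines thus reach $n^{-9/10}$ without knowledge of $d$.

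*Key words:* Functional linear regression, functional response, ARH(1), penalized least squares, graded knots, exact rates.

## 1 Introduction

Many samples of curves arise by cutting a long record into pieces, such as days of electricity load or years of temperatures. The methods presented by Ramsay and Silverman [1] and Bosq [2] are then used to forecast each piece from the preceding one. The usual tool is the linear relation

$$Y_i(t)=\int_0^1X_i(s)\beta(s,t)\,ds+\varepsilon_i(t),\qquad t\in[0,1],\quad i=1,\dots,n.\tag{1}$$

Two settings occur. In the *regression* setting the pairs $(X_i,Y_i)$ are independent, and in the *autoregressive* setting $Y_i=X_{i+1}$. Prchal and Sarda [3] proposed one estimator for both, a tensor product spline with a thin plate penalty, and motivated the second setting by a cut-out continuous time process; see also Antoch et al. [4]. They use equidistant knots for convenience. They also report that the knots have little influence once there are enough of them, so that the penalty parameter is what has to be tuned.

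Model (1) is well understood when $\beta$ is regular. For a scalar response, Cardot et al. [5] and Crambes et al. [6] obtained rates for spline estimators which improve with the smoothness of $\beta$ and, in [6], of the predictor. Lian [7] and Sun et al. [8] gave optimal rates for a functional response. Mas and Roche [9] recently did so for autoregressions with a Hilbert–Schmidt operator.

These results need not apply to adjacent pieces of one process. To represent the Ornstein–Uhlenbeck process, Bosq [2] has to add a point mass at the junction. Kraus [10] completes partially observed curves by a Hilbert–Schmidt operator, and Kneip and Liebl [11] pointed out that the optimal operator is in general not of this kind. They derived upper bounds for a different estimator, based on principal components. As far as we know, the rate of a penalized spline in this situation has not been determined.

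We ask what this rate is and whether the knots are still unimportant. For stationary Gaussian processes satisfying condition (C.1) below, and at most $n$ knots in each direction, the position of the knots decides the rate. Equidistant knots give exactly $n^{-1/2}$, however smooth the process is. Knots graded with an exponent $\gamma$ give exactly $n^{-\gamma/(\gamma+1)}$, for $\gamma$ below a limit that grows with the degree of the splines. The gain is lost if $\sqrt n$ or more knots are used and the smoothing is left to the penalty. Our lower bounds hold for each single process and simultaneously for all tunings, so they cover cross-validation.

Grading knots towards a singularity is an old idea, see Rice [12]. The approximation barrier behind our results has a counterpart for finite elements and the fractional Laplacian, see Acosta and Borthagaray [13]. Our contribution is to show that every process in the class has a boundary layer of the same strength, and to derive the exact statistical consequences in both settings.

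Section 2 describes the model and Section 3 the estimator. Section 4 gives two examples, and Section 5 states the results. The proofs are in the Appendix.

## 2 (Auto)regression for a cut-out process

Let $\{\xi(x),x\in\mathbb R\}$ be a centered stationary Gaussian process with covariance function $r(x)=(2\pi)^{-1}\int e^{i\lambda x}f(\lambda)\,d\lambda$. We assume that $f$ is infinitely differentiable and that, for some $d>1/2$ and positive constants $c,C_0,C_1,\dots$,

$$(C.1)\qquad f(\lambda)\ge c(1+|\lambda|)^{-2d},\qquad |f^{(j)}(\lambda)|\le C_j(1+|\lambda|)^{-2d-j},\quad j\ge0.$$

This covers all Matérn processes and all integrable rational spectral densities without real zeros. The larger $d$ is, the smoother the trajectories are.

Put $X(s)=\xi(s)$ and $Y(t)=\xi(1+t)$ for $s,t\in[0,1]$, and let $Y^*=\mathsf E(Y|X)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$ and of $L^2([0,1]^2)$. For $\varphi\in L^2([0,1]^2)$, let $\varphi_t=\varphi(\cdot,t)$ and $(\varphi X)(t)=\langle X,\varphi_t\rangle$. The excess prediction error is

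$$\mathcal E(\varphi)=\mathsf E\|Y-\varphi X\|^2-\mathsf E\|Y-Y^*\|^2=\mathsf E\|Y^*-\varphi X\|^2.\tag{2}$$

For an estimator, $\mathcal E(\widehat\beta)$ is the excess error on a new, independent pair. When (1) holds, it is the criterion $\|\widehat\beta-\beta\|^2_{\Gamma_X}$ of [3]. Definition (2) does not require $Y^*$ to have a square integrable kernel.

### 2.1 Regression setting

The pairs $(X_i,Y_i)$, $i=1,\dots,n$, are independent copies of $(X,Y)$.

### 2.2 Autoregressive setting

One trajectory is observed, with $X_i(s)=\xi(i+s)$ and $Y_i=X_{i+1}$. The sequence of curves need not be Markov. The target remains the best forecast of a curve from its predecessor.

## 3 B-splines estimator

Fix integers $1\le m\le q$ and a real number $\gamma\ge1$. Let $g(x)=(2x)^\gamma/2$ for $x\le1/2$, and $g(x)=1-g(1-x)$ otherwise. Denote by $\mathcal S_1$ the space of splines of degree $q$ on $[0,1]$ with the simple knots

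$$s_j=g(j/k_1),\qquad j=0,\dots,k_1.\tag{3}$$

The knots are equidistant when $\gamma=1$. In general, no knot interval is longer than $\gamma/k_1$, and the two end intervals have length of order $k_1^{-\gamma}$. Denote by $\mathcal S_2$ the space of splines of degree $q$ with $k_2$ equal knot intervals.

For $\varrho\ge0$, the estimator $\widehat\beta$ is any minimizer over $\mathcal T=\mathcal S_1\otimes\mathcal S_2$ of

$$\frac1n\sum_{i=1}^n\|Y_i-\varphi X_i\|^2+\varrho\,\mathsf{Pen}(\varphi),\qquad \mathsf{Pen}(\varphi)=\sum_{j=0}^m w_j\big\|\partial_s^{m-j}\partial_t^{j}\varphi\big\|^2,\tag{4}$$

where $w_0=1$ and $w_1,\dots,w_m\ge0$ are fixed. Binomial weights give the thin plate penalty of [3]. The weights $(1,0,\dots,0,1)$ give the second penalty of [3], which omits the mixed derivatives.

## 4 Computational aspects and examples

Grading changes only the B-spline basis in the variable $s$. The linear systems of [3] are therefore used as they stand.

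Two examples suggest why it helps. If $r(x)=e^{-|x|}$, then $Y^*(t)=e^{-t}X(1)$. Replacing $X(1)$ by the mean of $X$ over $[1-h,1]$ costs a squared error of order $h$. If $r(x)=(1+|x|)e^{-|x|}$, the trajectories are differentiable, but

$$Y^*(t)=e^{-t}\{(1+t)X(1)+tX'(1)\}.$$

The derivative $X'$ is as rough as a Brownian motion, so averaging again costs an error of order $h$.

One therefore expects a squared bias proportional to the length of the last knot interval, and a variance of order $k_1/n$. The next section confirms this under (C.1) and shows that the penalty cannot improve the resulting rate.

## 5 Some convergence results

Below, $c$ and $C$ are positive constants depending only on $f,q,m,\gamma$ and the weights $w_j$. The first theorem concerns approximation and does not involve the sample.

**Theorem 1** *Assume (C.1). Every $\varphi\in\mathcal T$ satisfies $\mathcal E(\varphi)\ge ck_1^{-\gamma}$. If $\gamma<2(q+1+d)$, then*

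$$\min_{\varphi\in\mathcal T}\mathcal E(\varphi)\le C\big(k_1^{-\gamma}+k_2^{-1}\big).$$

The main result is a lower bound that holds for all tunings at once.

**Theorem 2** *Assume (C.1), and consider either the regression or the autoregressive setting. Except on an event whose probability tends to zero, every minimizer of (4) satisfies*

$$\mathcal E(\widehat\beta)\ge c\left(k_1^{-\gamma}+\frac{\min(k_1,\sqrt n)}{n}\right)\ge c\,n^{-\gamma/(\gamma+1)},$$

*simultaneously for all $k_1,k_2\le n$ and all $\varrho\ge0$.*

The bound is attained with few knots and little or no penalization.

**Theorem 3** *Assume (C.1) and $\gamma<2(q+1+d)$. Let $k_1\le\sqrt n$, $k_2$ and $\varrho$ be deterministic, with $0\le\varrho\le n^{-1}(k_1^\gamma+k_2)^{-2(m+d)}$. Then, in either setting, $\widehat\beta$ is unique with probability tending to one, and*

$$\mathcal E(\widehat\beta)=O_P\big(k_1^{-\gamma}+k_2^{-1}+k_1/n\big).$$

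*In particular, $\mathcal E(\widehat\beta)=O_P(n^{-\gamma/(\gamma+1)})$ for $k_1=\lfloor n^{1/(\gamma+1)}\rfloor$ and $k_2\ge n^{\gamma/(\gamma+1)}$.*

For $\gamma=1$, which is the estimator of [3], the exact rate is thus $n^{-1/2}$. Since $d>1/2$, the choice $\gamma=2q+3$, $\varrho=0$ is always allowed. It gives the rate $n^{-(2q+3)/(2q+4)}$, that is, $n^{-9/10}$ for cubic splines. On the other hand, if $\sqrt n\le k_1\le n$ and $k_2\le n$, Theorem 2 restores the barrier $n^{-1/2}$ for every $\gamma$.

## 6 Final remarks

For the processes considered here, taking many knots and tuning the penalty loses a power of $n$. A penalty weak enough to let the estimator resolve the junction also lets it fit noise at the same resolution over the whole interval. A small graded set of knots provides fine resolution only near the ends.

The rates belong to the estimator (4) and are not minimax bounds. A method that exploits stationarity directly may be faster. We have not determined the rate for $\gamma\ge2(q+1+d)$, and we have assumed that the curves are recorded continuously and without error. Discretization, seasonal covariances and non-Gaussian processes remain to be studied.

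## A Proofs

Put $N=\lceil d\rceil$, $\omega(s)=\min(s,1-s)$ and $\|U\|_\Omega=(\mathsf EU^2)^{1/2}$. Functions on $[0,1]$ are extended by zero. Let $\|\cdot\|_a$ be the norm of the Sobolev space $H^a=H^a(\mathbb R)$, and let $\langle\cdot,\cdot\rangle$ also denote the duality between $H^{-d}$ and $H^d$.

By (C.1), the map $u\mapsto\xi(u)=\int\xi u$ extends to $H^{-d}$, with $\xi(\delta_x)=\xi(x)$ and

$$c\|u\|_{-d}\le\|\xi(u)\|_\Omega\le C\|u\|_{-d}.$$

Let $\mathcal H_J$ be the closed span of $\{\xi(x),x\in J\}$ and $P_J$ the orthogonal projection on it, and put $P=P_{[0,1]}$. If $\xi(u)\in\mathcal H_J$, then $\langle u,\phi\rangle=0$ for every $\phi\in H^d$ vanishing on $J$. For $t\ge0$ we write

$$Y^*(t)=P\xi(1+t)=\xi(\beta_t),\qquad\beta_t\in H^{-d}.$$

A family of non-overlapping intervals is called *$\eta$-uniform* if their lengths lie in $[\eta/2,2\eta]$. We use four standard facts.

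**(F1)** Let $[\phi]_J$ be the Sobolev–Slobodeckij seminorm of order $d$ on an interval $J$. Then $\sum_J[\phi]_J^2\le C\|\phi\|_d^2$ for intervals with bounded overlap. On a fixed bounded $J$, some polynomial $p$ of degree less than $N$ satisfies $\|\phi-p\|_{H^d(J)}\le C[\phi]_J$ (Dupont and Scott [14]). By scaling, on any $J$ one can achieve $\|\phi-p\|_{L^2(J)}\le C|J|^d[\phi]_J$.

**(F2)** Suppose $|a^{(j)}(\lambda)|\le C_j(1+|\lambda|)^{\mu-j}$ for all $j$. Then the inverse Fourier transform $K$ of $a$ is smooth away from zero, and $|K^{(j)}(x)|\le C'_j|x|^{-1-\mu-j}$ whenever $1+\mu+j>0$ (Stein [15], Chapter VI, §4).

**(F3)** Suppose neighbouring knot intervals have comparable lengths. For a smooth $u$ there is a spline $p$ of degree $q$ such that $\|u-p\|_{L^2(J)}\le C|J|^{q+1}\|u^{(q+1)}\|_{L^2(\widetilde J)}$ on each knot interval $J$. Here $\widetilde J$ consists of $J$ and a bounded number of its neighbours (Schumaker [16], Section 6.4).

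**(F4)** Polynomials of degree at most $q$ satisfy Markov's inequality $\|p'\|_{L^2(J)}\le C|J|^{-1}\|p\|_{L^2(J)}$.

### Proof of Theorem 1

We first measure the information carried by the ends of the interval. For $0<h\le1/4$, define the orthogonal projections

$$Q_h=P-P_{[0,1-h]},\qquad R_h=P_{[-h,1+h]}-P_{[h,1-h]},$$

and put $a_h(t)=\|R_h\xi(1+t)\|_\Omega$. Part (b) below uses a variation of the domain, in the spirit of Savaré [17].

**Lemma 1**

*(a) If $J$ is a closed interval with $|J|\ge1/2$, then $\|\xi(x)-P_J\xi(x)\|_\Omega^2\le C\operatorname{dist}(x,J)^{2d-1}$.*

*(b) $\int_0^1a_h(t)^2\,dt\le Ch$.*

*(c) $\int_0^1\|Q_hY^*(t)\|_\Omega^2\,dt\ge ch$ for all sufficiently small $h$.*

*Proof.* (a) Let $h=\operatorname{dist}(x,J)$. We may assume that $Nh\le1/2$ and that $x$ lies to the right of $J$. Then $x-h,\dots,x-Nh\in J$. The left side is therefore at most the variance of an $N$-th difference of $\xi$, which is

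$$\frac1{2\pi}\int|1-e^{ih\lambda}|^{2N}f(\lambda)\,d\lambda\le Ch^{2d-1}.$$

(b) Let $T$ be the increasing affine map of $[-h,1+h]$ onto $[h,1-h]$. Its slope $\mu$ lies in $[1/3,1]$ and equals $1-O(h)$. The process $\xi\circ T$ has spectral density $\mu^{-1}f(\lambda/\mu)$. This is at most $(1+Ch)f(\lambda)$, because $|\lambda f'|\le Cf$.

Let $v_+(x)$ and $v_-(x)$ be the variances of the errors in predicting $\xi(x)$ from the larger and the smaller interval. The comparison of densities gives $v_-(Tx)\le(1+Ch)v_+(x)$. Hence

$$\int_0^1a_h^2=\int_1^2(v_--v_+)\le(1+Ch)\int_{T^{-1}[1,2]}v_+-\int_1^2v_+\le Ch,$$

since $v_+\le r(0)$ and $T^{-1}$ moves the points 1 and 2 by $O(h)$.

(c) Let $v(x)=\|\xi(x)-P\xi(x)\|_\Omega^2$. This function is continuous and $v(1)=0$. For $\phi\in C_c^\infty(1,3)$ with $\phi(2)=1$, we have $1=\langle\delta_2-\beta_1,\phi\rangle\le Cv(2)^{1/2}$, so $v(2)>0$.

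By stationarity, predicting $\xi(1+t)$ from $[0,1-h]$ has the same error as predicting $\xi(1+t+h)$ from $[h,1]$. Therefore $\|Q_hY^*(t)\|_\Omega^2\ge v(1+t+h)-v(1+t)$. The integral of the right side over $[0,1]$ is

$$\int_2^{2+h}v-\int_1^{1+h}v=hv(2)+o(h).\qquad\square$$

The next lemma describes $\beta_t$. Power behaviour at the boundary is familiar for pseudodifferential equations, see Grubb [18]. We give a direct proof of the bounds that we need.

**Lemma 2**

*(a) If $\phi\in H^d$ vanishes on $[h,1-h]$, then $|\langle\beta_t,\phi\rangle|\le Ca_h(t)\|\phi\|_d$.*

*(b) On $(0,1)$, the distribution $\beta_t$ is a smooth function $\beta(s,t)$, and $\|\partial_s^j\beta(s,\cdot)\|\le C_j\,\omega(s)^{-d-j}$.*

*(c) If $\Pi$ is the $L^2$ projection on the splines of degree $q$ over an $\eta$-uniform partition of $[0,1]$, then $\mathsf E\|Y^*-\Pi Y^*\|^2\le C\eta$.*

*Proof.* (a) The component of $\xi(\beta_t)$ in $\mathcal H_{[h,1-h]}$ does not contribute. The remaining component has norm at most $a_h(t)$.

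(b) Put $G_t=r*(\delta_{1+t}-\beta_t)\in H^d$. Then

$$G_t(x)=\mathsf E\big[\{\xi(x)-P\xi(x)\}\,\xi(1+t)\big],$$

so $G_t$ vanishes on $[0,1]$. If $x$ is at distance $h\le1/4$ from $[0,1]$, then $\xi(x)-P\xi(x)$ lies in the range of $R_h$. By Lemma 1, $|G_t(x)|\le Ch^{d-1/2}a_h(t)$ and $\int_0^1G_t(x)^2dt\le Ch^{2d}$. The last bound also holds for $h>1/4$, as $|G_t|\le r(0)$.

Let $K$ be the inverse Fourier transform of $1/f$, to which (F2) applies with $\mu=2d$. Since $\delta_{1+t}-\beta_t=K*G_t$,

$$\beta(s,t)=-\int_{\mathbb R\setminus[0,1]}K(s-x)G_t(x)\,dx,\qquad0<s<1.$$

Minkowski's inequality now gives

$$\|\partial_s^j\beta(s,\cdot)\|\le C_j\int_0^\infty(\omega(s)+h)^{-1-2d-j}h^d\,dh=C_j'\,\omega(s)^{-d-j}.$$

(c) We first show that

$$\int_0^1\|Y^*(t+h)-Y^*(t)\|_\Omega^2\,dt\le Ch,\qquad0<h\le1.\tag{A.1}$$

For $d\ge1$ this follows from $\|\xi(x+h)-\xi(x)\|_\Omega^2\le Ch$.

For $d<1$, (F2) gives $|r^{(j)}(x)|\le C|x|^{2d-1-j}$ for $j=1,2$. Hence

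$$[r']^2_{(y,y+1)}\le C\int_y^\infty x^{4d-4}\int_0^\infty\frac{\min(1,z/x)^2}{z^{1+2d}}\,dz\,dx\le Cy^{2d-3},$$

and $\|r'\|_{H^d(y,y+1)}\le C/y$ for $0<y\le2$. By duality, $\|PV\|_\Omega$ is at most $C$ times the $H^d(0,1)$ norm of $s\mapsto\mathsf E\xi(s)V$. Taking $V=\xi(1+t+h)-\xi(1+t)$ gives $\|Y^*(t+h)-Y^*(t)\|_\Omega\le C\min(1,h/t)$, and (A.1) follows.

Now let $B_l$ be the normalized B-splines, which sum to one, and let $A_l$ be the mean of $Y^*$ over the support of $B_l$. Jensen's inequality and (A.1) yield

$$\mathsf E\Big\|Y^*-\sum_lA_lB_l\Big\|^2\le\frac C\eta\iint_{|t-t'|\le C\eta}\|Y^*(t)-Y^*(t')\|_\Omega^2\,dt\,dt'\le C\eta.\qquad\square$$

For the upper bound, consider partitions of $[0,1]$ in which the interval containing $s$ has a length $\ell(s)$ with

$$c\le\frac{\ell(s)}{k^{-1}(k^{-\gamma}+\omega(s))^{1-1/\gamma}}\le C.\tag{A.2}$$

Neighbouring intervals then have comparable lengths. The knots (3) satisfy (A.2) with $k=k_1$, and every $1/k$-uniform partition satisfies it with $\gamma=1$.

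**Lemma 3** *Let $\mathcal S$ be the space of splines of degree $q$ over a partition satisfying (A.2), with $\gamma<2\nu$, where $\nu=q+1+d$. Then there is a $\varphi$ with $\varphi_t\in\mathcal S$ for all $t$ and $\mathcal E(\varphi)\le Ck^{-\gamma}$.*

*Proof.* We may assume that $k$ is large, since otherwise $\varphi=0$ suffices. Put $h=k^{-\gamma}$. The distance from $\beta_t$ to $\mathcal S$ in $H^{-d}$ is the supremum of $\langle\beta_t,\phi\rangle$ over all $\phi$ with $\|\phi\|_d\le1$ that are orthogonal to $\mathcal S$ in $L^2[0,1]$. Fix such a $\phi$.

A block $J$ of $N+q$ consecutive knot intervals contains the supports of $N$ B-splines with simple knots. Suppose that a polynomial $p$ of degree less than $N$ is orthogonal to all of them. Its $(q+1)$-fold primitive then has vanishing divided differences of order $q+1$ at the $N+q+1$ knots of $J$, so it agrees there with a polynomial of degree at most $q$. The primitive has degree at most $N+q$, so the two coincide and $p=0$.

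Let $\Pi_J$ be the $L^2$ projection on the span of these B-splines. By scaling and compactness of the set of knot configurations, $\|p\|_{L^2(J)}\le C\|\Pi_Jp\|$ for all $p$ of degree less than $N$. Since $\Pi_Jp=\Pi_J(p-\phi)$, (F1) gives $\|\phi\|_{L^2(J)}\le C|J|^d[\phi]_J$. Covering $[0,1]$ by blocks that overlap at most twice, we obtain

$$\|\ell^{-d}\phi\|\le C.\tag{A.3}$$

Take $\chi_0\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$, and put $\chi(x)=\chi_0(x/h)+\chi_0((x-1)/h)$. By (F1), $[\,\cdot\,]_{(-2,2)}+\|\cdot\|_{L^2(0,1)}$ is an equivalent norm on $H^d(-2,2)$. Rescaling at both ends gives

$$\|\chi\phi\|_d\le C\big(\|\phi\|_d+h^{-d}\|\phi\|_{L^2([0,h]\cup[1-h,1])}\big)\le C,$$

where we used (A.3) and $\ell\le Ch$ on the two end pieces. By Lemma 2(a), $|\langle\beta_t,\chi\phi\rangle|\le Ca_{2h}(t)$.

The function $u_t=(1-\chi)\beta(\cdot,t)$ is smooth on $[0,1]$. With its spline approximation $p$ from (F3), and by (A.3),

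$$|\langle\beta_t,(1-\chi)\phi\rangle|=|\langle u_t-p,\phi\rangle|\le C\|\ell^{\nu}u_t^{(q+1)}\|.$$

Lemma 2(b) gives $\int_0^1u_t^{(q+1)}(s)^2dt\le C(h+\omega(s))^{-2\nu}$. Let $\varphi_t$ be the best approximation to $\beta_t$ in $\mathcal S$. Then

$$\mathcal E(\varphi)\le Ch+Ck^{-2\nu}\int_0^1(h+\omega(s))^{-2\nu/\gamma}\,ds\le Ch,$$

because $2\nu/\gamma>1$. $\square$

The lower bound rests on an inverse inequality.

**Lemma 4** *Let $E\subset[0,1]$ be the union of an $\eta$-uniform family of intervals, with $\eta\le1/12$. Let $p(s,t)$ be square integrable, polynomial of degree at most $q$ in $s$ on each interval, and zero for $s\notin E$. Then*

$$\|p_t\|\le C\eta^{-d}\|\xi(p_t)\|_\Omega,\tag{A.4}$$

*and, for every $\varphi\in L^2([0,1]^2)$,*

$$\|p\|\le C\big(\|p-\varphi\|_{L^2(E\times[0,1])}+\eta^{-d}\mathcal E(\varphi)^{1/2}+\eta^{1/2-d}\big).\tag{A.5}$$

*Proof.* Fix a nonzero $b\in C_c^\infty(0,1)$ with $0\le b\le1$. Let $b_J$ be its affine copy on $J$, and put $\phi=\sum_Jb_Jp_t$. Then $\|p_t\|^2\le C\langle p_t,\phi\rangle$, $\|\phi\|\le\|p_t\|$ and $\|\phi\|_N\le C\eta^{-N}\|p_t\|$. Interpolation gives $\|\phi\|_d\le C\eta^{-d}\|p_t\|$, and the same bound holds for partial sums. This proves (A.4).

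For (A.5), write

$$\langle p_t,\phi\rangle=\langle p_t-\varphi_t,\phi\rangle+\langle\varphi_t-\beta_t,\phi\rangle+\langle\beta_t,\phi\rangle.$$

After division by $\|p_t\|$ and passage to $L^2(dt)$ norms, the first two terms give the first two terms of (A.5). In the third, separate the intervals that meet $\{\omega<\eta\}$ from the others. Lemma 2(a) gives

$$|\langle\beta_t,\phi\rangle|\le C\big(\eta^{-d}a_{3\eta}(t)+\|\beta(\cdot,t)\|_{L^2[\eta,1-\eta]}\big)\|p_t\|.$$

By Lemmas 1(b) and 2(b), the bracket has $L^2(dt)$ norm at most $C\eta^{1/2-d}$. $\square$

**Lemma 5** *Let $A\ge0$ and $\eta\le1/12$. Suppose that, in $L^2([1-\eta,1]\times[0,1])$, the kernel $\varphi$ is within $A\eta^{1/2-d}$ of a function that is polynomial of degree at most $q$ in $s$. Then $\mathcal E(\varphi)\ge c_A\eta$, where $c_A>0$ does not depend on $\eta$ or $\varphi$.*

*Proof.* We may assume $\mathcal E(\varphi)\le\eta$. By (A.5), the norm of $\varphi$ on $[1-\eta,1]\times[0,1]$ is then at most $C_A\eta^{1/2-d}$.

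Let $h\le\eta$. We have $Q_h\xi(s)=0$ on $[0,1-h]$, and $\|Q_h\xi(s)\|_\Omega\le Ch^{d-1/2}$ on $[1-h,1]$ by Lemma 1(a). The Cauchy–Schwarz inequality gives

$$\int_0^1\|Q_h\xi(\varphi_t)\|_\Omega^2\,dt\le C_Ah^{2d}\eta^{1-2d}.$$

Applying $Q_h$ to $Y^*(t)-\xi(\varphi_t)$ and using Lemma 1(c), we get for small $h$

$$\mathcal E(\varphi)^{1/2}\ge h^{1/2}\big(c-C_A(h/\eta)^{d-1/2}\big).$$

Since $d>1/2$, it suffices to take for $h/\eta$ a small constant. $\square$

The lower bound of Theorem 1 is Lemma 5 with $A=0$, where $\eta$ is the smaller of $1/12$ and the length of the last knot interval. For the upper bound, note that any orthogonal projection $\Pi$ in the variable $t$ satisfies

$$\mathsf E\|Y^*-\Pi Y^*\|^2\le\mathcal E(\Pi\varphi)\le\mathsf E\|Y^*-\Pi Y^*\|^2+\mathcal E(\varphi).\tag{A.6}$$

Take $\varphi$ from Lemma 3, project it on $\mathcal S_2$ and apply Lemma 2(c). $\square$

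### Proof of Theorem 2

**Step 1: concentration.** For $U\in\mathcal H_{[0,2]}$, let $U^{(i)}$ be the same linear functional of the $i$-th pair. In both settings,

$$\Big\|\sum_i\alpha_iU^{(i)}\Big\|_\Omega^2\le C\|U\|_\Omega^2\sum_i\alpha_i^2.\tag{A.7}$$

This is clear for independent pairs. For one trajectory, write $U=\xi(u)$ and take $\chi\in C_c^\infty$ equal to one on $[0,2]$. Then (A.7) follows by duality from

$$|\langle u,\phi(\cdot+i)\rangle|\le\|u\|_{-d}\|\chi\phi(\cdot+i)\|_d,\qquad\sum_i\|\chi\phi(\cdot+i)\|_d^2\le C\|\phi\|_d^2.$$

Put $M_n(U,V)=n^{-1}\sum_iU^{(i)}V^{(i)}-\mathsf EUV$. By (A.7), $\sum_i(U^{(i)})^2$ is a weighted sum of $n$ independent $\chi_1^2$ variables, with weights at most $C\|U\|_\Omega^2$. Bernstein's inequality and a $1/4$-net (Vershynin [19], Sections 2.8 and 4.4) give, for any finite-dimensional $\mathcal V\subset\mathcal H_{[0,2]}$,

$$\mathsf P\Big(\sup_{U\in\mathcal V,\ \|U\|_\Omega=1}|M_n(U,U)|>x\Big)\le2\cdot9^{\dim\mathcal V}e^{-cn\min(x,x^2)}.\tag{A.8}$$

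By polarization, for each $p\ge2$,

$$\big(\mathsf E|M_n(U,V)|^p\big)^{1/p}\le C_p\,n^{-1/2}\|U\|_\Omega\|V\|_\Omega.\tag{A.9}$$

**Step 2: the normal equation.** Equip $\mathcal T$ with the inner product $(\varphi,\psi)=\mathsf E\langle\varphi X,\psi X\rangle$ and its norm $\|\cdot\|_\Gamma$. Let $\beta^\circ$ minimize $\mathcal E$ on $\mathcal T$, so that

$$\mathcal E(\varphi)=\mathcal E(\beta^\circ)+\|\varphi-\beta^\circ\|_\Gamma^2,\qquad\varphi\in\mathcal T.\tag{A.10}$$

Define self-adjoint operators $S,L$ on $\mathcal T$ and an element $\zeta\in\mathcal T$ by

$$(S\varphi,\varphi)=\frac1n\sum_i\|\varphi X_i\|^2,\quad(L\varphi,\varphi)=\mathsf{Pen}(\varphi),\quad(\zeta,\varphi)=\frac1n\sum_i\langle Y_i-\beta^\circ X_i,\varphi X_i\rangle.$$

Note that $\mathsf E\zeta=0$. With $\theta=\widehat\beta-\beta^\circ$, every minimizer of (4) satisfies

$$S\theta+\varrho L\widehat\beta=\zeta.\tag{A.11}$$

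Since $\dim\mathcal S_1\le n+q$, (A.8) with a large constant $x$ shows that the operator norm of $S$ is at most $C$, except with probability $Ce^{-n}$. We work on this event.

If $k_1\le n^{1/(\gamma+1)}$, then $k_1/n\le k_1^{-\gamma}$ and Theorem 1 gives the result. So fix $n^{1/(\gamma+1)}<k_1\le n$ and $k_2\le n$, let $n$ be large, and put

$$D=\big\lfloor\min\{k_1/(2\gamma),\sqrt n\}\big\rfloor.$$

We prove that $\mathcal E(\widehat\beta)\ge cD/n$ for all $\varrho\ge0$, except with probability $Cn^{-3}$. A union bound over $k_1,k_2$, together with Theorem 1, then finishes the proof.

The knots of $\mathcal S_1$ nearest to the points $j/D$ form a $1/D$-uniform partition. Let $\mathcal S_1'\subset\mathcal S_1$ be its spline space, of dimension $D+q$. By (F4) and (A.4),

$$\|\psi^{(m)}\|^2\le\tau\|\xi(\psi)\|_\Omega^2\quad\text{for }\psi\in\mathcal S_1',\qquad\text{where }\tau=C_*D^{2(m+d)},\tag{A.12}$$

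for a suitable constant $C_*$. We distinguish two ranges of $\varrho$.

**Step 3: a strong penalty, $\varrho\tau>1$.** Let $F$ be the spectral projection of $L$ for the eigenvalues larger than $\tau$, and put $b=F\beta^\circ$. We claim that

$$\mathcal E(\beta^\circ)+\|b\|_\Gamma^2=\mathcal E(\beta^\circ-b)\ge c/D.\tag{A.13}$$

To prove this we may assume $\mathcal E(\beta^\circ)\le1/D$. Lemma 3, with exponent one, provides a $\varphi$ with $\varphi_t\in\mathcal S_1'$ and $\mathcal E(\varphi)\le C/D$. By (A.5), $\|\varphi\|\le CD^{d-1/2}$.

If $k_2\ge2D$, construct $\mathcal S_2'\subset\mathcal S_2$ in the same way as $\mathcal S_1'$. Otherwise put $\mathcal S_2'=\mathcal S_2$. Let $\Pi'$ be the projection on $\mathcal S_2'$, and put $p=\Pi'\varphi\in\mathcal T$.

We have $\mathsf E\|Y^*-\Pi'Y^*\|^2\le C/D$. In the first case this is Lemma 2(c), and in the second it follows from (A.6) applied to $\beta^\circ$. Hence $\|p-\beta^\circ\|_\Gamma^2\le\mathcal E(p)\le C/D$. All knot intervals of $\mathcal S_1'$ and $\mathcal S_2'$ have length at least $1/(2D)$, so (F4) gives $\mathsf{Pen}(p)\le CD^{2m+2d-1}$.

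Writing $\beta^\circ-b=(\mathrm{Id}-F)p+(\mathrm{Id}-F)(\beta^\circ-p)$, we obtain

$$\|\partial_s^m(\beta^\circ-b)\|^2\le2\,\mathsf{Pen}(p)+2\tau\|\beta^\circ-p\|_\Gamma^2\le CD^{2m+2d-1}.$$

By Taylor's formula, on $[1-1/D,1]\times[0,1]$ the kernel $\beta^\circ-b$ is within $CD^{d-1/2}$ of a polynomial in $s$ of degree less than $m$. Lemma 5 proves (A.13).

Now let $z=\tau L^{-1}b$, the inverse being taken on the range of $F$. This element is deterministic, does not depend on $\varrho$, and satisfies $\|z\|_\Gamma\le\|b\|_\Gamma$. Moreover,

$$(\zeta,z)=\int_0^1M_n\big(Y(t)-\xi(\beta^\circ_t),\,\xi(z_t)\big)\,dt.$$

By Minkowski's inequality and (A.9) with exponent 18, $|(\zeta,z)|\le n^{-1/3}\|b\|_\Gamma$ except with probability $Cn^{-3}$.

Testing (A.11) against $z$ gives $\varrho\tau(\widehat\beta,b)=(\zeta,z)-(S\theta,z)$. Since $\varrho\tau>1$ and $(\widehat\beta,b)=\|b\|_\Gamma^2+(\theta,b)$, it follows that

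$$\|b\|_\Gamma\le n^{-1/3}+C\|\theta\|_\Gamma.$$

With (A.10) and (A.13), this yields $c/D\le2n^{-2/3}+C\mathcal E(\widehat\beta)$. As $D\le\sqrt n$, we conclude that $\mathcal E(\widehat\beta)\ge c/D\ge cD/n$.

**Step 4: a weak penalty, $\varrho\tau\le1$.** Identify $\mathcal S_1$ with the kernels in $\mathcal T$ that are constant in $t$. The orthogonal projection on this subspace is $\varphi\mapsto\bar\varphi=\int_0^1\varphi_t\,dt$. For $\psi\in\mathcal S_1$, all terms of the penalty that contain a derivative in $t$ vanish, so $(L\psi,\varphi)=\langle\psi^{(m)},\bar\varphi^{(m)}\rangle$. Thus $\mathcal S_1$ is invariant under $L$.

By (A.12) and the min–max principle, $\mathcal S_1$ contains an invariant subspace $V$ of dimension $D$ on which $L\le\tau$. Fix $\phi_0\in C_c^\infty(0,1)$ with $a=\int\phi_0>0$. Choose a subspace $W\subset V$ of dimension $D-2$ whose elements satisfy

$$(L\beta^\circ,\psi)=0,\qquad\langle\psi,\phi_0\rangle=0.$$

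For $\psi\in W$, (A.11) reads $(\zeta,\psi)=(S\theta,\psi)+\varrho(\theta,L\psi)$. Hence the projection $\zeta_W$ of $\zeta$ on $W$ satisfies

$$\|\zeta_W\|_\Gamma\le C\|\theta\|_\Gamma.\tag{A.14}$$

The left side does not depend on $\varrho$. In an orthonormal basis $(\psi_j)$ of $W$,

$$\zeta_W=\frac1n\sum_ie_ix_i,\qquad x_i=\big(\langle X_i,\psi_j\rangle\big)_j,\qquad e_i=\int_0^1Y_i-\langle X_i,\bar\beta^\circ\rangle.$$

We show that $\zeta_W$ is conditionally Gaussian, with a covariance matrix that is at least $c/n$ times the identity except with probability $Ce^{-cn}$.

*Regression setting.* Given the $X_i$, the $e_i$ are independent and Gaussian with variance $\sigma^2=\mathsf{var}(\int_0^1Y\,|\,X)$. Testing against $\phi_0(\cdot-1)$, as in Lemma 1(c), shows that $\sigma^2>0$. The conditional covariance is $\sigma^2n^{-2}\sum_ix_ix_i'$, and (A.8) with $x=1/2$ gives the assertion.

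*Autoregressive setting.* The functions $\phi_0(\cdot-i)$ have disjoint supports, so $\|\sum_i\alpha_i\phi_0(\cdot-i)\|_N^2\le C\sum_i\alpha_i^2$. By duality, and after multiplying $\phi_0$ by a small constant,

$$\sum_i\langle u,\phi_0(\cdot-i)\rangle^2\le\|\xi(u)\|_\Omega^2,\qquad u\in H^{-d}.$$

The kernel $r(x-y)-\sum_i\phi_0(x-i)\phi_0(y-i)$ is therefore non-negative definite. We may thus realize the process as

$$\xi=\xi_0+\sum_i\kappa_i\,\phi_0(\cdot-i),$$

where the $\kappa_i$ are independent standard normal variables, independent of the Gaussian process $\xi_0$.

By the choice of $W$, the vectors $x_i$ depend on $\xi_0$ only. The residual $e_i$ is a function of $\xi_0$ plus $a\kappa_{i+1}-\tilde a\kappa_i$, where $\tilde a=\langle\phi_0,\bar\beta^\circ\rangle$. Given $\xi_0$, the vector $\zeta_W$ is therefore Gaussian with covariance at least

$$n^{-2}\sum_{i=1}^{n-1}y_iy_i',\qquad y_i=ax_i-\tilde ax_{i+1}.$$

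For a unit vector $u$, the stationary sequence $u'x_i$ has variance one. By (A.7), its spectral measure $\mu_u$ has a density bounded by $C$. Consequently

$$\mathsf{var}(u'y_i)=\int|a-\tilde ae^{\mathrm i\lambda}|^2\,d\mu_u(\lambda)\ge a^2\int\sin^2\lambda\,d\mu_u(\lambda)\ge c.$$

Each $u'y_i$ is a linear functional of the $i$-th pair. So (A.8), with $n-1$ terms and $x=1/2$, gives the assertion.

In both settings, Anderson's inequality [20] applies: shifting a centered Gaussian vector cannot increase the probability of a centered ball. For a suitable $c$ it gives

$$\mathsf P\big(\|\zeta_W\|_\Gamma^2\le cD/n\big)\le\mathsf P(\chi^2_{D-2}\le D/2)+Ce^{-cn}\le Cn^{-3},$$

because $D\ge cn^{1/(\gamma+1)}$. By (A.10) and (A.14), $\mathcal E(\widehat\beta)\ge cD/n$ outside this event. None of the exceptional events in Steps 2–4 depends on $\varrho$, and the theorem follows. $\square$

### Proof of Theorem 3

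We keep the notation of Step 2. Since $k_1\le\sqrt n$, (A.8) gives $S\ge\frac12\mathrm{Id}$ with probability tending to one, and then the minimizer is unique. Testing (A.11) against $\theta$, we get

$$\tfrac12\|\theta\|_\Gamma^2\le(\zeta,\theta)-\varrho\big(L(\beta^\circ+\theta),\theta\big)\le\|\zeta\|_\Gamma\|\theta\|_\Gamma+\tfrac14\varrho\,\mathsf{Pen}(\beta^\circ).$$

Hence $\|\theta\|_\Gamma^2\le4\|\zeta\|_\Gamma^2+\varrho\,\mathsf{Pen}(\beta^\circ)$.

Take a basis $(\psi_j)$ of $\mathcal S_1$ with orthonormal $\xi(\psi_j)$, and an $L^2$-orthonormal basis $(\phi_l)$ of $\mathcal S_2$. The coordinates of $\zeta$ are $M_n\big(\xi(\psi_j),\langle Y-\beta^\circ X,\phi_l\rangle\big)$. By (A.9) and Bessel's inequality,

$$\mathsf E\|\zeta\|_\Gamma^2\le C\,\frac{k_1+q}{n}\,\mathsf E\|Y-\beta^\circ X\|^2\le C\,\frac{k_1}n.$$

Finally, refine the partition (3) to an $\eta$-uniform one with $\eta=ck_1^{-\gamma}$. Then (A.4) gives $\|\beta^\circ\|\le Ck_1^{\gamma d}\|\beta^\circ\|_\Gamma\le Ck_1^{\gamma d}$. By (F4), $\mathsf{Pen}(\beta^\circ)\le C(k_1^\gamma+k_2)^{2(m+d)}$, so $\varrho\,\mathsf{Pen}(\beta^\circ)\le C/n$. The result follows from (A.10) and Theorem 1. $\square$
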